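# CO-Optimal Transport between Independent Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

CO-Optimal Transport (COOT) compares two data matrices by matching their samples and their features at once. It has been observed to produce spatially coherent pixel maps between image collections that have no image in common. We ask how many samples this takes. We compute the high-dimensional asymptotics of COOT between two independent Gaussian matrices, for arbitrary row and column covariances of bounded norm. The answer is a deterministic variational problem that cuts each permutation into one rigid frame and many small interchangeable tiles. We solve it in two cases. For stationary images that are not too close to white noise, the optimal pixel map preserves a fraction $\min(1,n/(4d_{\rm eff}))$ of the local geometry, where $n$ is the number of images and $d_{\rm eff}$ is their effective dimension. Exactly four samples per effective dimension are therefore needed. For covariances with random eigenvectors, the optimal map jumps from almost entirely wrong to almost entirely right when $n$ crosses the inverse of the mean squared correlation between features.

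## 1 Introduction

Two datasets often describe different individuals through related variables whose correspondence is unknown. Redko, Vayer, Flamary and Courty [1] introduced COOT to find such correspondences from raw data, with one coupling for the samples and another for the features. Their first illustration matches MNIST with USPS. Although the solver is never told where the pixels are, the feature coupling maps nearby pixels to nearby pixels. This is surprising, because no true matching of the samples exists and the two couplings have a great deal of freedom to fit noise.

Later work on COOT has studied its metric structure [2], its robustness to outliers [3] and its tightness as a relaxation of the Gromov-Wasserstein (GW) problem [4]. Sharp thresholds are known for aligning databases [5], and there are recovery guarantees for rotated point clouds [6] and for matrices with permuted rows and columns [7]. These results assume that one dataset is a noisy copy of the other. For independent datasets, Han, Rigollet and Stepaniants [8] found the minimax rate of feature alignment, using estimators that compare empirical covariances and never couple the samples. The best alignment of two independent random graphs has also been computed [9, 10], but only for i.i.d. edges, where there is no structure to recover. To our knowledge, the question of when the COOT feature coupling between independent datasets is meaningful has not been posed.

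In this work, we answer it for Gaussian data with proportional numbers of samples and features. Our main result is an exact asymptotic formula for COOT, together with a description of its optimizers. It requires only that the row and column covariances have bounded norm. We deduce two phase diagrams with explicit constants: a continuous one for images and an all-or-nothing one for generic covariances.

Section 2 states the formula, and Section 3 relates it to GW and to random graph alignment. Section 4 derives the two thresholds. Complete proofs are in the supplementary materials.

## 2 COOT between independent datasets

**Notations.** We write $[m]=\{1,\dots,m\}$, $\mathbb S_m$ for its permutations and $\|\cdot\|$ for the operator norm. All limits are taken as $d\to\infty$ with $n/d\to\alpha\in(0,\infty)$. An event holds w.h.p. if its probability tends to one.

### 2.1 The model

Let $X,X'\in\mathbb R^{n\times d}$ be independent centered Gaussian matrices with

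$$\mathbb E\,X_{ik}X_{jl}=S_{ij}\Sigma_{kl},\qquad \mathbb E\,X'_{ik}X'_{jl}=S'_{ij}\Sigma'_{kl}.$$

Here $S,S',\Sigma,\Sigma'$ are positive semidefinite, with norm at most a fixed $K\ge1$. Independent samples correspond to $S=S'=I$.

We use the squared loss and uniform weights. The COOT problem then has an optimal solution given by two permutations [1], so

$$\mathrm{COOT}(X,X')=\frac{\|X\|_F^2+\|X'\|_F^2-2H^*}{nd},\qquad H^*=\max_{\sigma\in\mathbb S_n,\ \tau\in\mathbb S_d}H(\sigma,\tau),$$

where $H(\sigma,\tau)=\sum_{i,k}X_{ik}X'_{\sigma(i)\tau(k)}$. We denote a maximizer by $(\hat\sigma,\hat\tau)$. When the covariances are invertible, it is almost surely unique and gives the only optimal pair of couplings.

The model also covers datasets of different sizes. Repeating all rows, or all columns, a fixed number of times leaves COOT unchanged and keeps the covariance norms bounded. Thus the two sample sizes, and the two numbers of features, may be in any fixed rational ratios.

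### 2.2 The jigsaw formula

Let $(C,C')$ be either $(S,S')$ or $(\Sigma,\Sigma')$, of size $m$. For $\tau\in\mathbb S_m$ put

$$M^\tau_{kl}=C_{kl}\,C'_{\tau(k)\tau(l)}.$$

This matrix is positive semidefinite by the Schur product theorem, and its rows have $\ell_1$ norm at most $K^2$. Set $L=\lfloor(\log d)^{1/3}\rfloor$.

A **jigsaw** over $\tau$ is a partition of $[m]$ into pieces $A_0,A_1,\dots,A_T$. The *frame* $A_0$ has any size and may be empty. The *tiles* $A_1,\dots,A_T$ have between $1$ and $L$ elements. The *weight* of a piece is

$$v_q=\sum_{k,l\in A_q}M^\tau_{kl}\in[0,K^2|A_q|].$$

Let $\bar M$ be $M^\tau$ with all entries inside pieces set to zero. The jigsaw is **$\varepsilon$-clean** if

$$\max_{k,l}|\bar M_{kl}|\le\varepsilon\qquad\text{and}\qquad|x^\top\bar My|\le\varepsilon d\quad\text{for all }x,y\in[-1,1]^m.$$

In words, $\tau$ preserves almost no covariance between different pieces.

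For a sample jigsaw $\mathcal I$ with weights $(u_p)$ and a feature jigsaw $\mathcal J$ with weights $(v_q)$, define

$$\Phi(\mathcal I,\mathcal J)=\max_{x,y\ge0}\ \sum_{p,q\ge0}\sqrt{u_pv_q\,(x_{pq}+y_{pq})},\tag{1}$$

subject to $x_{0q}=y_{p0}=0$, $\sum_qx_{pq}\le1$ and $\sum_py_{pq}\le1$. Let $\Phi^*$ be the maximum of $\Phi$ over all pairs of permutations and all jigsaws over them.

Informally, a tile can be moved to $d^{1-o(1)}$ positions without changing its weight. This gives it one unit of entropy, worth $\log d$, with which to fit noise. The variables $x,y$ say where each tile spends its unit. A frame preserves more covariance but has no entropy to spend.

**Theorem 1 (jigsaw formula).** *Uniformly over covariances of norm at most $K$,*

$$\mathrm{COOT}(X,X')=\frac{\operatorname{tr}S\operatorname{tr}\Sigma+\operatorname{tr}S'\operatorname{tr}\Sigma'}{nd}-\frac{2\sqrt{2\log d}}{nd}\Big(\Phi^*+o_P(d^{3/2})\Big).$$

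*Moreover, there is a sequence $\varepsilon_d\to0$ such that w.h.p. every maximizer $(\hat\sigma,\hat\tau)$ carries $\varepsilon_d$-clean jigsaws $\mathcal I,\mathcal J$ with $\Phi(\mathcal I,\mathcal J)\ge\Phi^*-\varepsilon_dd^{3/2}$.*

### 2.3 Dual form and independent samples

For $\beta>0$ let

$$\varphi_\beta(v)=\inf_{b\ge\beta}\Big(\frac{bv}2+\frac1{2b}\Big)=\begin{cases}\sqrt v&\text{if }\beta^2v\le1,\\ \beta v/2+1/(2\beta)&\text{otherwise.}\end{cases}$$

**Proposition 1.** *With $\beta_0=\gamma_0=0$ and the infimum taken over positive $\beta_p,\gamma_q$ for $p,q\ge1$,*

$$2\Phi(\mathcal I,\mathcal J)=\inf\ \sum_{p,q\ge0}\max(\beta_p,\gamma_q)\,u_pv_q+\sum_{p\ge1}\frac1{\beta_p}+\sum_{q\ge1}\frac1{\gamma_q}.\tag{2}$$

*If $S=S'=I$, then $\max_{\mathcal I}\Phi(\mathcal I,\mathcal J)=\sqrt n\,\Psi(\mathcal J)$, where*

$$\Psi(\mathcal J)=\max_{a\ge0,\ \sum a_q=n}\Big[\sqrt{a_0v_0}+\sum_{q\ge1}\sqrt{(1+a_q)v_q}\Big]=\inf_{\beta>0}\Big[\frac n{2\beta}+\frac{\beta v_0}2+\sum_{q\ge1}\varphi_\beta(v_q)\Big].\tag{3}$$

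For a jigsaw with $T$ tiles, the Cauchy-Schwarz inequality gives

$$\Psi(\mathcal J)^2\le(n+T)\sum_{q\ge0}v_q.\tag{4}$$

For white noise, singleton tiles attain the resulting bound $d(n+d)$. In that case $H^*\sim\sqrt{2nd(n+d)\log d}$.

## 3 Relation with other alignment problems

**Gromov-Wasserstein.** The GW problem between $\Sigma$ and $\Sigma'$ amounts to maximizing $V(\tau)=\sum_{k,l}\Sigma_{kl}\Sigma'_{\tau(k)\tau(l)}$ over permutations [8]. Let $V^*$ be the maximum. COOT never forms a covariance matrix, yet it solves this problem within a factor that we can determine exactly.

**Proposition 2.** *Let $S=S'=I$.*

1. *The COOT feature map satisfies $V(\hat\tau)\ge\frac{\alpha}{1+\alpha}V^*-o_P(d)$. For every $\alpha$, this factor cannot be improved.*
2. *For every $\alpha>0$, a GW-optimal permutation $\tilde\tau$ between the empirical covariances satisfies $V(\tilde\tau)\ge V^*-o_P(d)$.*

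The second statement is an elementary estimate in the spirit of [8]. We include it because it shows that the thresholds below come from the COOT objective itself. The data contain enough information at every $\alpha>0$.

**Random graph alignment and random energy models.** The closest result to Theorem 1 is that of Du, Gong and Huang [10]. They prove that the union bound gives the maximal overlap of two independent dense Erdős-Rényi graphs. Our white-noise example is the Gaussian bipartite analogue of their theorem.

With dependent entries, the union bound is no longer tight in general. Different pieces freeze at different temperatures, given by the multipliers in (2). This mechanism is familiar from the generalized random energy model and its nonhierarchical version [11]. There, the decomposition into independent parts is part of the model. Here it must be constructed for every permutation and for arbitrary covariances, which is the main work in our proof.

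We also borrow several tools. The upper bound uses exhaustive sampling as in [12]. The lower bound uses Tropp's estimate for random submatrices [13] and a truncated second moment over a spread measure, as in [14]. Concentration then boosts the resulting probability, as in [15, 10].

## 4 Sharp thresholds for the feature coupling

In this section $S=S'=I$ and $\Sigma'=\Sigma$, so the datasets are independent samples from one distribution. Shuffling the columns of $X'$ only relabels $\hat\tau$. We may therefore take the true correspondence to be the identity.

### 4.1 Stationary images

Let the features be the $d=m^r$ pixels of the grid $[m]^r$, with $r$ fixed. Let $\Sigma_{kl}=\rho(k-l)$, where $\rho$ is a fixed summable covariance function on $\mathbb Z^r$ with $\rho(0)=1$. Assume that

$$\kappa=\sum_{h\ne0}\rho(h)^2>0.$$

Define $\theta$ and $f$ as follows.

| | $\theta$ | $f$ |
|---|---|---|
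| $\kappa\le1$ | $\min\big(1,\ \tfrac12(\alpha+1-1/\kappa)_+\big)$ | $\sqrt{(1+\kappa\theta)(1+\alpha-\theta)}$ |
| $\kappa\ge1$ | $\min\big(1,\ \tfrac14\alpha(1+\kappa)\big)$ | $1-\theta+\sqrt{\alpha(1+\kappa)\theta}$ |

**Theorem 2.** *We have*

$$\mathrm{COOT}(X,X')=2-\big(2f+o_P(1)\big)\sqrt{2\log d/n}.$$

*Fix $h\ne0$ with $\rho(h)\ne0$. Over the pixels $k$ such that $k+h$ is in the grid, the empirical distribution of $\rho\big(\hat\tau(k+h)-\hat\tau(k)\big)$ converges weakly, in probability, to*

$$\theta\,\delta_{\rho(h)}+(1-\theta)\,\delta_0.$$

Thus a fraction $\theta$ of the correlated pixel pairs keep their correlation, and the others lose it entirely. This fraction depends on the image model only through $\kappa$.

Write $d_{\rm eff}=(\operatorname{tr}\Sigma)^2/\operatorname{tr}\Sigma^2\sim d/(1+\kappa)$. For $\kappa\ge1$, the theorem says that

$$\theta=\lim\ \min\Big(1,\frac{n}{4d_{\rm eff}}\Big).$$

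For $\kappa<1$ there are two thresholds. Nothing is preserved when $\alpha\le1/\kappa-1$, and almost everything is preserved when $\alpha\ge1/\kappa+1$.

For example, take $\rho(h)=a^{|h_1|+|h_2|}$ on $\mathbb Z^2$ with $0<a<1$. Then $\theta$ is the limiting proportion of adjacent pixel pairs that remain adjacent. It reaches one at $n=1.44\,d$ for $a=0.5$, and at $n\approx0.19\,d$ for $a=0.8$.

### 4.2 Generic covariances

Let $\Sigma=ODO^\top$, where $O$ is a Haar orthogonal matrix and the data are drawn conditionally on $O$. The matrix $D$ is deterministic and diagonal, with entries in $[0,K]$. Assume $\operatorname{tr}D=d$ and $\|D-I\|_F^2/d\to\kappa>0$.

**Theorem 3.** *We have*

$$\mathrm{COOT}(X,X')=2-\Big(2\sqrt{\alpha+\max(1,\alpha\kappa)}+o_P(1)\Big)\sqrt{2\log d/n}.$$

*The fraction of features $k$ with $\hat\tau(k)=k$ tends in probability to $0$ if $\alpha\kappa<1$, and to $1$ if $\alpha\kappa>1$.*

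The mean squared correlation between two distinct features is asymptotic to $\kappa/d$. The critical sample size is its inverse.

## 5 Discussion and conclusion

We have shown that COOT between independent datasets balances preserving covariance against keeping pieces free to fit noise. The balance can be computed exactly. It explains, in a Gaussian model, how spatial coherence can arise without spatial information, and it gives the sample size at which this happens.

The results concern the global optimum of unregularized COOT, which block coordinate descent need not find. They assume Gaussian data with bounded spectrum, so they are not quantitative predictions for MNIST, and they give no rate of convergence. Theorem 2 describes local geometry and does not assert that $\hat\tau$ is close to a single symmetry of the grid. Whether it is, and how entropic regularization moves the thresholds, remain open.

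---

# Supplementary materials

Sections A, B and C contain the proofs for Sections 2, 3 and 4. Throughout, $\ell=\log d$ and $\delta=\ell^{-3}$. Unless stated otherwise, implicit constants may depend on $K$, on $\alpha$ and on parameters fixed before $d\to\infty$. They never depend on the particular covariances.

## A Proofs from Section 2

### A.1 Proof of Proposition 1

Problem (1) is concave and strictly feasible in its free variables, so Lagrange duality applies. Give the two families of budget constraints the multipliers $1/(2\beta_p)$ and $1/(2\gamma_q)$. Restricting to positive multipliers does not change the infimum. Each cell $(p,q)$ uses the cheaper of the budgets available to it. The identity

$$\sup_{z\ge0}\big(\sqrt{wz}-z/(2b)\big)=bw/2$$

then gives (2). The same computation with one multiplier proves the second equality in (3).

Now let $S=S'=I$. Every sample jigsaw has $\sum_pu_p=n$ and at most $n$ tiles. In (2), take $\beta_p=\beta/\sqrt n$ and $\gamma_q=b_q/\sqrt n$ with $b_q\ge\beta$. Optimizing gives $\Phi\le\sqrt n\,\Psi$. Equality is attained by $n$ singleton tiles, with $x_{pq}=a_q/n$ for $p\ge1$ and $y_{pq}=1/n$ for $p,q\ge1$. ∎

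### A.2 Two Gaussian estimates

For $b\in\mathbb R^{n\times d}$ define the *form*

$$w(b,\sigma,\tau)=\sqrt{\frac2{d\ell}}\sum_{i,k}b_{ik}X_{ik}X'_{\sigma(i)\tau(k)},$$

and write $\langle w,w'\rangle=\frac\ell2\operatorname{Cov}(w,w')$. Then

$$\langle w(b,\sigma,\tau),w(b',\sigma,\tau)\rangle=\frac1d\sum_{i,j,k,l}b_{ik}b'_{jl}M^\sigma_{ij}M^\tau_{kl}.\tag{5}$$

**Lemma 1.**

1. *If $w$ is a sum of at most two forms with bounded coefficients, then $\mathbb E\,d^{\,w}=d^{\langle w,w\rangle+O(\ell)}$.*
2. *There are deterministic numbers $h_d$ such that, for every $\varepsilon>0$, some $c>0$ and all large $d$,*
$$\mathbb P\big(|H^*-h_d|>\varepsilon d^{3/2}\sqrt\ell\big)\le d^{-cd}.$$

*Proof.* Write $X=(S\otimes\Sigma)^{1/2}z$ and $X'=(S'\otimes\Sigma')^{1/2}z'$, with $z,z'$ independent standard Gaussian vectors in $\mathbb R^{nd}$. Then $\ell w=z^\top Gz'$ with $\|G\|=O(\sqrt{\ell/d})$. In terms of the singular values $s_j$ of $G$,

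$$\log\mathbb E\,e^{\ell w}=-\tfrac12\sum_j\log(1-s_j^2)=\tfrac12\ell^2\operatorname{Var}w+O(\ell^2).$$

This proves the first claim.

Each $H(\sigma,\tau)$ is a bilinear form in $(z,z')$ of norm at most $K^2$. So $H^*$ is $2K^2\sqrt{nd}$-Lipschitz on the ball of radius $2\sqrt{nd}$ in $\mathbb R^{2nd}$. The complement of this ball has probability $e^{-\Omega(nd)}$. Gaussian concentration, applied to a Lipschitz extension from the ball, proves the second claim. ∎

The fluctuations of $\|X\|_F^2$ and $\|X'\|_F^2$ are $O_P(d)$. The formula in Theorem 1 is therefore equivalent to

$$H^*=\sqrt{2\ell}\,\big(\Phi^*+o_P(d^{3/2})\big).$$

### A.3 Cutting a permutation into pieces

**Lemma 2.** *Fix $\eta>0$. For large $d$, one can assign to every $\tau\in\mathbb S_m$ an $\eta$-clean jigsaw $\mathcal J(\tau)$ with the following property. For each $r\ge0$, as $\tau$ varies, at most $d^{\,r+\eta d}$ partial maps arise by restricting $\tau$ to the union of the frame and $r$ tiles of $\mathcal J(\tau)$.*

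*Proof.* Fix a small $\xi>0$. Call an entry of $C$ or $C'$ *large* if its absolute value exceeds $\delta$. Each row has at most $\Delta=K^2/\delta^2$ large entries. Form a graph on $[m]$ by joining $k\ne l$ when both $C_{kl}$ and $C'_{\tau(k)\tau(l)}$ are large.

Let $\psi(s,t)=st$ if $\min(|s|,|t|)\le\delta$, and $\psi(s,t)=0$ otherwise. Put

$$N_{kl}=\psi\big(C_{kl},C'_{\tau(k)\tau(l)}\big),\qquad\text{so that}\quad|N_{kl}|\le K\delta.$$

*Construction.* Start with $F=\emptyset$. While some $y\in\{\pm1\}^m$ satisfies $|(Ny)_k|\ge\xi$ for at least $\xi m$ indices $k\notin F$, add those indices to $F$. This stops within $1/\xi$ rounds. At the end,

$$\sum_{k\notin F}|(Ny)_k|\le(1+K^2)\xi m$$

for all sign vectors $y$, and hence for all $y\in[-1,1]^m$ by convexity.

Let the frame be the union of the graph components that meet $F$ or have more than $L$ vertices. The other components are the tiles. The matrix $\bar M$ is obtained from the symmetric matrix $N$ by deleting its diagonal blocks. Since $F$ lies in the frame,

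$$|x^\top\bar My|\le2(1+K^2)\xi m+K\delta Lm\qquad(x,y\in[-1,1]^m).$$

The jigsaw is thus $\eta$-clean when $\xi$ is small and $d$ is large.

*Describing $\tau$ on $F$.* Let $y$ be the vector used in one round, and put

$$R_{kk'}=\sum_ly_l\,\psi\big(C_{kl},C'_{k'\tau(l)}\big),\qquad\text{so that}\quad R_{k\tau(k)}=(Ny)_k.$$

If $\psi(s,t)$ were replaced by $st$, then $R$ would be the product of $C$, a signed permutation matrix and $C'$. Its rows would have Euclidean norm at most $K^2$. The replacement changes at most $\Delta^2$ entries per row. So each row of $R$ has at most $\Delta'=9K^4/\xi^2+\Delta^2$ entries of absolute value at least $\xi/3$.

Put each $l$ in a set $Z$ independently with probability $\xi^2$. Let $\hat R_{kk'}$ be $\xi^{-2}$ times the sum defining $R_{kk'}$, restricted to $Z$. The squares of the terms of the full sum add up to at most $K^3\delta$. Hoeffding's inequality gives

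$$\mathbb P\big(|\hat R_{kk'}-R_{kk'}|>\xi/3\big)\le2e^{-2\xi^6/(9K^3\delta)}=o(d^{-2}).$$

Hence some $Z$ with $|Z|\le2\xi^2m$ approximates all entries within $\xi/3$.

The data $(y,Z,\tau|_Z)$ determine $\hat R$, and so they determine the lists $\{k':|\hat R_{kk'}|\ge2\xi/3\}$. Each list has at most $\Delta'$ elements. It contains $\tau(k)$ whenever $k$ was added in this round. For each round, record $(y,Z,\tau|_Z)$, the added indices and the positions of their images in the lists. This describes $\tau|_F$ with at most $d^{2\xi m}e^{O(d\log\ell)}$ possibilities in total.

*Counting.* Let $U$ be the union of the frame and $r$ tiles. Choose a rooted spanning tree in each component of $U$, with its root in $F$ when possible. Specifying $U$ and this forest takes at most $(\Delta+2)^m$ choices.

At most $r+m/L$ roots lie outside $F$, and each has at most $m$ possible images. Every non-root vertex has at most $\Delta$ possible images once the image of its parent is known. The total is at most

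$$d^{\,r+2\xi m+m/L}e^{O(d\log\ell)},$$

which is below $d^{\,r+\eta d}$ for small $\xi$ and large $d$. ∎

### A.4 The upper bound

**Lemma 3.** *For every $\varepsilon>0$ there is $\eta\in(0,\varepsilon)$ such that w.h.p., simultaneously for all $\sigma,\tau$, the jigsaws of Lemma 2 satisfy*

$$H(\sigma,\tau)\le\sqrt{2\ell}\,\Big(\Phi\big(\mathcal J(\sigma),\mathcal J(\tau)\big)+\varepsilon d^{3/2}\Big).$$

*Proof.* Fix a small $\zeta$ with $1/\zeta$ an integer, and let $\mathcal B=\{\zeta,2\zeta,\dots,1/\zeta\}$. Consider $\beta\in\mathcal B^n$ and $\gamma\in\mathcal B^d$ that are constant on the pieces of $\mathcal J(\sigma)$ and $\mathcal J(\tau)$ and equal $\zeta$ on the frames. For $t\ge\zeta$ set

$$b^t_{ik}=\max(\beta_i,\gamma_k)\,\mathbf 1\{\max(\beta_i,\gamma_k)\le t\}.$$

Let $r(t)$ be the number of tiles, in the two jigsaws together, whose value is at most $t$.

There are $e^{O(d)}$ possible matrices $b^t$. Given $b^t$, the form $w=w(b^t,\sigma,\tau)$ depends only on the restrictions of $\sigma$ to $\{\beta\le t\}$ and of $\tau$ to $\{\gamma\le t\}$. By Lemma 2, at most $d^{\,r+2\eta d}e^{O(d)}$ distinct forms have $r(t)=r$. Lemma 1, Markov's inequality and a union bound show that w.h.p. all these forms satisfy

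$$w\le\langle w,w\rangle+r(t)+3\eta d.$$

In (5), replace $M^\tau$ and then $M^\sigma$ by their block diagonal parts. Since the jigsaws are $\eta$-clean, the total error is at most $K^2\eta(n+d)/\zeta^2$. Indexing by pieces, we obtain

$$w(b^t,\sigma,\tau)\le\frac1d\sum_{p,q}(b^t_{pq})^2u_pv_q+r(t)+\frac{C_1\eta d}{\zeta^2},$$

where $C_1$ depends only on $K$ and $\alpha$.

Integrate this inequality against $dt/t^2$ on $[\zeta,\infty)$. Each $b^t_{ik}$ integrates to $1$, so

$$w(\mathbf 1,\sigma,\tau)\le\frac1d\sum_{p,q}\max(\beta_p,\gamma_q)u_pv_q+\sum_{p\ge1}\frac1{\beta_p}+\sum_{q\ge1}\frac1{\gamma_q}+\frac{C_1\eta d}{\zeta^3}.$$

Arbitrary multipliers can be rounded into $\mathcal B$ by

$$x^+=\min\big(1/\zeta,\ \zeta\lfloor x/\zeta\rfloor+\zeta\big).$$

This map satisfies $0^+=\zeta$, $x^+\le x+\zeta$ and $1/x^+\le1/x+\zeta$. Rounding therefore increases the three sums by at most $\zeta(K^4n+n+d)$ in total. By (2), with multipliers rescaled by $\sqrt d$,

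$$\sqrt{\frac2{d\ell}}\,H(\sigma,\tau)\le\frac{2\Phi(\mathcal J(\sigma),\mathcal J(\tau))}{\sqrt d}+\zeta(K^4n+n+d)+\frac{C_1\eta d}{\zeta^3}.$$

Choose $\zeta$ small and then $\eta$ small. ∎

### A.5 Shuffling the tiles

We use the following consequence of [13, Theorem 1.1]. Let $G$ be a symmetric matrix of size $s\ge2$ with zero diagonal. Keep each index independently with probability $\mu$. The resulting principal submatrix $G_\mu$ satisfies

$$\mathbb E\|G_\mu\|\le C_0\Big(\log s\,\max_{e,f}|G_{ef}|+\sqrt{\mu\log s}\,\max_e\|G_{\cdot e}\|_2+\mu\|G\|\Big)\tag{6}$$

for a universal constant $C_0$.

Fix a jigsaw over $\tau$. A *placement* is an injection $e$ from one of its pieces into $[m]$. Write $v(e)$ for the original weight of that piece, and let $e_0=\tau|_{A_0}$. Define

$$\Gamma_{ef}=\sum_{k\in\operatorname{dom}e}\ \sum_{l\in\operatorname{dom}f}C_{kl}C'_{e(k)f(l)}.$$

**Lemma 4.** *Fix $\eta\in(0,1)$. For large $d$ there are a set $E$, consisting of $e_0$ and placements of tiles, and a random subset $g\subset E$ containing $e_0$, with the following properties.*

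- (a) *The placements in $g$ have disjoint domains and disjoint images. Their domains cover all but $2\eta m$ indices.*
- (b) *Uniformly over $F\subset E\setminus\{e_0\}$, we have $\mathbb P(F\subset g)\le d^{-(1-o(1))|F|}$.*
- (c) *Let $D=\operatorname{diag}(v(e))_{e\in E}$. Let $Q$ be diagonal, with entry $d$ at $e_0$ and $1$ elsewhere. Then, on $E$,*
$$\|Q^{-1/2}(\Gamma-D)Q^{-1/2}\|\le1/\ell.$$

*Proof.* The *type* of a tile $\{k_1<\dots<k_s\}$ is the matrix $\big(\lfloor C'_{\tau(k_a)\tau(k_b)}/\delta\rfloor\big)_{a,b\le s}$. There are at most

$$\Theta=L(2K/\delta+2)^{L^2}=d^{o(1)}$$

types. Discard the types with fewer than $d/(\Theta\ell)$ tiles. Together they cover $o(d)$ indices.

For each ordered pair of tiles $\{k_a\},\{k'_a\}$ of the same remaining type, form the placement $k_a\mapsto\tau(k'_a)$. We call the first tile its source and the second its target. Let $E_1$ be the set of these placements. For $e\in E_1$,

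$$|\Gamma_{ee}-v(e)|\le K\delta L^2=o(1/\ell).$$

The matrix $\Gamma$ is the Gram matrix, for the quadratic form $C\otimes C'$, of the indicators of the graphs of the placements. The graphs in $E_1$ are disjoint and have at most $L$ points. With $\Lambda=K^2L$, it follows that

$$0\preceq\Gamma|_{E_1}\preceq\Lambda I,\qquad\sum_{e\in E_1}\Gamma_{e_0e}^2\le\Lambda\,\Gamma_{e_0e_0}\le\Lambda K^2m.$$

Say that distinct $e,f\in E_1$ *conflict* if $|\Gamma_{ef}|>\delta$. Each placement has at most $\Lambda^2/\delta^2=O(\ell^7)$ conflicts. Let $G$ be $\Gamma|_{E_1}$ with the diagonal and conflicting entries set to zero. Its entries are at most $\delta$ in absolute value, its columns have norm at most $\Lambda$, and $\|G\|\le\Lambda+\Lambda^2/\delta$.

Sample each element of $E_1$ with probability $\mu=1/(\Theta\ell^{10})$. Delete every sampled element that conflicts with another sampled one. Let $E$ consist of $e_0$ and the survivors.

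By (6), $\mathbb E\|G_\mu\|=O(\ell^{-2})$. The sum of $\Gamma_{e_0e}^2/d$ over sampled $e$ has mean $O(\mu\Lambda)=o(\ell^{-2})$. Markov's inequality and the diagonal estimate show that (c) holds w.h.p.

Now consider a remaining type with $N$ tiles, so that $\mu N=d^{1-o(1)}$. By Chernoff's bound, any $\eta N$ or more sources and any $\eta N$ or more targets are joined by at least $\mu\eta^2N^2/2$ sampled placements. This fails with probability at most $4^Ne^{-\mu\eta^2N^2/8}$.

The expected number of deleted placements of this type is $O(\mu^2N^2\ell^7)$. The number deleted therefore exceeds $\mu\eta^2N^2/4$ with probability $O(\mu\ell^7)=o(1/\Theta)$. After a union bound over types, we can fix $E$ so that (c) holds and all such sets of sources and targets are joined by at least $\mu\eta^2N^2/4$ survivors.

Build $g$ from $\{e_0\}$, one type at a time. While more than $\eta N$ sources are unused, add a uniformly chosen survivor whose source and target are both unused. This gives (a). There are at most $N$ steps, each with at least $\mu\eta^2N^2/4$ choices. So $j$ prescribed placements of this type are all chosen with probability at most $(4/(\mu\eta^2N))^j$. The types are treated independently, which gives (b). ∎

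### A.6 The lower bound and proof of Theorem 1

Choose jigsaws and arrays $x,y$ attaining $\Phi^*$. Fix a large $B$ and a small $\eta$. Put

$$b_{pq}=\min\Big(B,\sqrt{\frac{d(x_{pq}+y_{pq})}{u_pv_q}}\Big),\qquad c_{pq}=\frac{b_{pq}^2u_pv_q}d\le x_{pq}+y_{pq},$$

with $b_{pq}=0$ if $u_pv_q=0$. A cell where the cap $B$ is active contributes at most $(x_{pq}+y_{pq})/B$ to $\Phi^*/\sqrt d$. Hence

$$\frac1d\sum_{p,q}b_{pq}u_pv_q\ge\frac{\Phi^*}{\sqrt d}-\frac{n+d}B.\tag{7}$$

*A family of competitors.* Apply Lemma 4 independently to samples and features, obtaining $g^s\subset E^s$ and $g^v\subset E^v$. Write $\omega=g^s\times g^v$, and extend its placements to permutations $\sigma_\omega,\tau_\omega$. If $e$ and $f$ place the pieces $p$ and $q$, write $b_{ef}=b_{pq}$ and $c_{ef}=c_{pq}$. For $R\subset E^s\times E^v$ set

$$w_R=\sqrt{\frac2{d\ell}}\sum_{(e,f)\in R}b_{ef}\sum_{i\in\operatorname{dom}e,\ k\in\operatorname{dom}f}X_{ik}X'_{e(i)f(k)},\qquad c(R)=\sum_{(e,f)\in R}c_{ef}.$$

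The inner sums have covariance matrix $\Gamma^s\otimes\Gamma^v$. After normalization by $Q^s$ and $Q^v$, each factor has norm $O(L)$. By (c), the normalized product is within $O(L/\ell)$ of the normalized $D^s\otimes D^v$.

A bounded array $z$ supported on the union of two outcomes $\omega,\omega'$ satisfies $z^\top(Q^s\otimes Q^v)z=O(d^2)$. Therefore, uniformly,

$$\langle w_R,w_{R'}\rangle=c(R\cap R')+o(d)\qquad(R,R'\subset\omega\cup\omega').\tag{8}$$

Let $w^\omega=w(\mathbf 1,\sigma_\omega,\tau_\omega)$. By the same estimate, the entries covered by $\omega$ contribute $d^{-1}\sum b_{pq}u_pv_q+o(d)$ to $\langle w^\omega,w_\omega\rangle$, where the sum is over covered cells.

At most $4\eta nd$ entries are uncovered. By (5), their contribution has absolute value at most $4BK^4\eta n$. The uncovered cells contribute at most the same amount to the left side of (7). Thus

$$\langle w^\omega,w_\omega\rangle\ge\frac{\Phi^*}{\sqrt d}-\frac{n+d}B-8BK^4\eta n-o(d).\tag{9}$$

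*Truncation.* Call $R\subset\omega$ a *rectangle* if $R=F^s\times F^v$, where each factor contains its frame placement. There are at most $2^{n+d}$ rectangles. The constraints on $x,y$ give

$$c(R)\le(|F^s|-1)+(|F^v|-1).\tag{10}$$

Let $\mathcal G_\omega$ be the event that

$$|w-2\langle w,w_\omega\rangle|\le d\,\ell^{-1/4}$$

for $w=w^\omega$ and for $w=w_R$ with $R$ any rectangle.

Let $\mathbb P_\omega$ have density $d^{\,w_\omega}/\mathbb E\,d^{\,w_\omega}$. Each form $w$ just listed has $\langle w,w\rangle=O(d)$. For $s=\pm\ell^{-1/2}$, Lemma 1 gives

$$\mathbb E_\omega\,d^{\,s(w-2\langle w,w_\omega\rangle)}=d^{\,s^2\langle w,w\rangle+O(\ell)}=e^{O(d)}.$$

Each condition therefore fails with $\mathbb P_\omega$-probability at most $e^{O(d)-d\ell^{1/4}}$. A union bound gives $\mathbb P_\omega(\mathcal G_\omega)\ge1/2$.

*Second moment.* Let $\pi$ be the law of $\omega$, and put

$$Z=\sum_\omega\pi(\omega)\,\frac{d^{\,w_\omega}\mathbf 1_{\mathcal G_\omega}}{\mathbb E\,d^{\,w_\omega}},\qquad\text{so that}\quad\mathbb EZ\ge\tfrac12.$$

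For two outcomes, $R=\omega\cap\omega'$ is a rectangle, and $w_\omega+w_{\omega'}=w_R+w_{\omega\cup\omega'}$. On $\mathcal G_\omega$, (8) gives $w_R\le2c(R)+o(d)$. By Lemma 1 and (8),

$$\frac{\mathbb E\big[d^{\,w_\omega+w_{\omega'}}\mathbf 1_{\mathcal G_\omega}\big]}{\mathbb E\,d^{\,w_\omega}\ \mathbb E\,d^{\,w_{\omega'}}}\le d^{\,2c(R)+c(\omega\cup\omega')-c(\omega)-c(\omega')+o(d)}=d^{\,c(R)+o(d)}.$$

By (10), $c(R)$ is at most the number of tile placements shared by the two outcomes. On either side, for fixed $g$ and an independent copy $g'$, property (b) gives

$$\mathbb E_{g'}\,d^{\,|g\cap g'|-1}\le\sum_{F\subset g\setminus\{e_0\}}d^{|F|}\,\mathbb P(F\subset g')\le d^{o(d)}.$$

Hence $\mathbb EZ^2\le d^{o(d)}$, and so $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge d^{-o(d)}$.

*Conclusion.* If $Z>0$, some $\mathcal G_\omega$ holds. Given $\varepsilon>0$, choose $B$ large and then $\eta$ small. By (9),

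$$H^*\ge\sqrt{2\ell}\,(\Phi^*-\varepsilon d^{3/2})$$

with probability at least $d^{-o(d)}$. The second part of Lemma 1 then forces $h_d\ge\sqrt{2\ell}(\Phi^*-2\varepsilon d^{3/2})$. Applying it again shows that w.h.p.

$$H^*\ge\sqrt{2\ell}\,(\Phi^*-3\varepsilon d^{3/2}).$$

Together with Lemma 3, this proves the formula. It also shows that w.h.p. every maximizer carries $\varepsilon$-clean jigsaws with $\Phi\ge\Phi^*-4\varepsilon d^{3/2}$. Letting $\varepsilon$ tend to zero slowly completes the proof. ∎

## B Proofs from Section 3

*Proof of Proposition 2.* A jigsaw consisting only of a frame shows that $\max\Psi\ge\sqrt{nV^*}$. The weights of the clean jigsaw over $\hat\tau$ add up to $V(\hat\tau)+o(d)$. Theorem 1 and (4) therefore give

$$(n+d)V(\hat\tau)\ge nV^*-o_P(d^2).$$

For sharpness, take the model of Theorem 3 with $\kappa<1/\alpha$. That theorem and (13) below give $V(\hat\tau)=d+o_P(d)$, while $V^*=\|\Sigma\|_F^2=(1+\kappa)d+o(d)$. Now let $\kappa\uparrow1/\alpha$.

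For the second claim, let $\hat\Sigma=X^\top X/n$ and $\hat\Sigma'=X'^\top X'/n$. Fix a symmetric matrix $B$ of bounded norm. Then $n\operatorname{tr}((\hat\Sigma-\Sigma)B)$ is a sum of $nd$ independent centered $\chi_1^2$ variables with bounded coefficients. By Bernstein's inequality,

$$|\operatorname{tr}((\hat\Sigma-\Sigma)B)|=O(\sqrt{d\ell})$$

except with probability $d^{-2d}$. The same holds for $\hat\Sigma'-\Sigma'$.

Since $\|\hat\Sigma'\|=O(1)$ w.h.p., we may condition on $X'$ and apply the first bound to all $d!$ permuted copies of $\hat\Sigma'$. Apply the second to all permuted copies of $\Sigma$. The empirical GW objective is then uniformly within $O(\sqrt{d\ell})$ of $V$, which proves the claim. ∎

## C Proofs from Section 4

### C.1 An isoperimetric inequality

In the setting of Theorem 2, put $c=1+\kappa$ and $\nu(A)=\sum_{k,l\in A}\rho(k-l)^2$. The weight of a piece $A$ is

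$$v(A)=\frac{\nu(A)+\nu(\tau A)}2-\frac12\sum_{k,l\in A}\big(\rho(k-l)-\rho(\tau(k)-\tau(l))\big)^2.\tag{11}$$

The next lemma shows that tiles of intermediate size are never worthwhile. Positive definiteness of $\rho$ is used in its last case.

**Lemma 5.** *Let $\kappa>1$. For every $s\ge2$ there is a number $\nu_s$ such that $\nu(A)\le\nu_s$ whenever $|A|=s$, and $\varphi_{2/c}(\nu_s)<s$.*

*Proof.* Order $\mathbb Z^r$ lexicographically. Let $\lambda_j$ be the $j$-th largest of the numbers $\rho(h)^2$ with $h>0$. Summability of $\rho$ forces $\lambda_1<1$. The differences between an element of $A$ and its predecessors are distinct and positive. Hence

$$\nu(A)\le\nu_s:=s+2\sum_{j\le s}(s-j)\lambda_j<s^2.$$

If $\nu_s\le c^2/4$, then $\varphi_{2/c}(\nu_s)=\sqrt{\nu_s}<s$.

Assume now that $\nu_s>c^2/4$. Then $\varphi_{2/c}(\nu_s)=F(c)$, where $F(x)=\nu_s/x+x/4$ is strictly decreasing on $(0,c]$. Put $\Omega=\sum_{j\le s}\lambda_j$. If $\Omega\le1/2$, then $\nu_s\le2s-1$, and so $F(c)<F(2)\le s$.

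It remains to treat $\Omega>1/2$. Let $c'=1+2\Omega\le c$. It suffices to show that $F(c')<s$. Expanding,

$$c'\big(s-F(c')\big)=P-\tfrac14,\qquad P=\sum_{j\le s}\lambda_j\Big(1-\lambda_j+2\sum_{i<j}(1-\lambda_i)\Big).$$

We check that $P>1/4$ in three cases.

- If $\lambda_1\le1/2$, then $P\ge\Omega/2>1/4$.
- If $\lambda_s>1/2$, then $P\ge(s-\Omega)/2$. This exceeds $1/4$ because $c'\le c<2\sqrt{\nu_s}<2s$.
- Otherwise $\lambda_j>1/2\ge\lambda_{j+1}$ for some $j<s$. Let $h$ be the largest of the $j$ positive vectors with $\rho(h)^2>1/2$. Then $2h$ is not among them. Testing positive definiteness at $(-h,0,h)$ with the vector $(1,-2\rho(h),1)$ gives $\rho(2h)\ge2\rho(h)^2-1$. Thus $\lambda_{j+1}\ge(2\lambda_j-1)^2$, and

$$P\ge\lambda_j(1-\lambda_j)+\tfrac12(2\lambda_j-1)^2=\tfrac14+\tfrac14(2\lambda_j-1)^2>\tfrac14.$$

This proves the lemma. ∎

### C.2 Proof of Theorem 2

*Attaining $f$.* Take $\tau=\mathrm{id}$. Let the frame be a slab of $\theta d+o(d)$ pixels, and make all other pixels singleton tiles. Then $v_0=c\theta d+o(d)$.

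If $\kappa>1$, choose $a_0=n$ in (3). If $\kappa\le1$, put $\mu=(1+\alpha-\theta)/(1+\kappa\theta)$. The definition of $\theta$ ensures that $\mu\ge1$. Choose $a_0=\mu v_0$ and $a_q=\mu-1$, rescaled by $1+o(1)$ so that they sum to $n$. In both cases $\Psi\ge(f-o(1))d$.

*A bound on the total weight.* For a jigsaw with $T$ tiles, let $N_h$ count the pixels $k$ that lie in the same piece as $k+h$. For $h\ne0$, each tile contains a pixel $k$ with $k+h$ outside it. So $N_h\le d-T$, and

$$\sum_q\nu(A_q)=d+\sum_{h\ne0}\rho(h)^2N_h\le d+\kappa(d-T).\tag{12}$$

The same bound holds for the images $\tau A_q$. By (11), it also holds for $\sum_qv_q$.

*Near-optimal jigsaws.* Consider any sequence of jigsaws with $\Psi\ge(f-o(1))d$. Pass to a subsequence on which $T/d\to1-t$ and $\sum_qv_q/d\to z$. Then $z\le1+\kappa t$. We claim that

$$\Psi/d\to f,\qquad t=\theta,\qquad z=1+\kappa\theta.$$

**Case $\kappa\le1$.** By (4),

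$$\limsup(\Psi/d)^2\le z(1+\alpha-t)\le(1+\kappa t)(1+\alpha-t).$$

The last expression has its unique maximum on $[0,1]$ at $t=\theta$, with value $f^2$. The claim follows.

**Case $\kappa>1$ and $\alpha\le4/c$.** Here $f=1+\alpha c/4$. Use $\beta=2/c$ in (3). We have $v_0\le c|A_0|$ and $\varphi_{2/c}(1)=1$. Together with (11) and Lemma 5, this gives $\Psi\le nc/4+d$.

Each tile of size $s\ge2$ lowers this bound by at least the positive constant $s-\varphi_{2/c}(\nu_s)$. So there are $o(d)$ tiles of each fixed size $s\ge2$. At most $d/s$ tiles have size above $s$. Hence all but $o(d)$ tiles are singletons.

The frame and the non-singleton tiles have total weight $(z-1+t)d+o(d)$. Formula (3) now gives, for every $\beta\in(0,1]$,

$$f\le\frac\alpha{2\beta}+\frac{\beta(z-1+t)}2+1-t.$$

At $\beta=2/c$ this forces $z-1+t\ge ct$. Hence $z=1+\kappa t$, and the inequality is an equality at that point. Since $2/c<1$, the derivative in $\beta$ must vanish there. This gives $t=\alpha c/4=\theta$.

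**Case $\kappa>1$ and $\alpha>4/c$.** Take $\beta=\sqrt{\alpha/c}>2/c$. For $v>0$, the ratio $\varphi_\beta(v)/\beta$ is strictly decreasing in $\beta$. With $\nu_1=1$, Lemma 5 therefore gives

$$\varphi_\beta(\nu_s)<\beta cs/2\qquad\text{for all }s\ge1.$$

Thus $\Psi\le n/(2\beta)+\beta cd/2=(f+o(1))d$. As in the previous case, near-equality forces $T=o(d)$. So $t=1$, and (4) gives $z=c$. The claim is proved.

*Conclusion.* We have shown that $\max\Psi=(f+o(1))d$. Theorem 1 and Proposition 1 then give the value of COOT.

Apply the claim to the clean jigsaw over $\hat\tau$. It yields

$$T=(1-\theta)d+o_P(d),\qquad\sum_qv_q=d+\kappa(d-T)+o_P(d).$$

Comparison with (11) and (12) shows that $N_h=\theta d+o_P(d)$ whenever $h\neq0$ and $\rho(h)\ne0$. It also shows that the squared differences in (11), summed over all pieces, are $o_P(d)$. So on all but $o_P(d)$ of these $N_h$ pairs,

$$\rho\big(\hat\tau(k+h)-\hat\tau(k)\big)=\rho(h)+o(1).$$

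Every other pair lies in two different pieces. Since the jigsaw is $\varepsilon_d$-clean, such a pair satisfies

$$\big|\rho\big(\hat\tau(k+h)-\hat\tau(k)\big)\big|\le\varepsilon_d/|\rho(h)|.$$

This proves the stated convergence. ∎

### C.3 Proof of Theorem 3

*The weights.* Put $W=\Sigma-I$. Orthogonal invariance and $\operatorname{tr}W=0$ give $\mathbb EW=0$ and

$$\mathbb E\,W_{kl}W_{k'l'}=\frac{\|D-I\|_F^2}{(d-1)(d+2)}\Big(\mathbf 1_{k=k',\,l=l'}+\mathbf 1_{k=l',\,l=k'}-\frac2d\mathbf 1_{k=l,\,k'=l'}\Big).$$

Let $\operatorname{fix}_A(\tau)$ count the fixed points of $\tau$ in $A$. The sum $\sum_{k,l\in A}W_{kl}W_{\tau(k)\tau(l)}$ has mean $\kappa\operatorname{fix}_A(\tau)^2/d+o(d)$. It is a $4K^2\sqrt d$-Lipschitz function of $O$ in Frobenius norm, and each entry of $W$ is $2K$-Lipschitz.

We may take $O\in SO(d)$ without changing the law of $W$. On this group, a $1$-Lipschitz function deviates from its mean by $t$ with probability at most $2e^{-c_0dt^2}$, for a universal $c_0>0$ [16, Chapter 5]. A union bound shows that w.h.p. $\max|W_{kl}|\le d^{-1/3}$ and, uniformly in $\tau$ and $A$,

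$$v(A)=|A|+\kappa\operatorname{fix}_A(\tau)^2/d+o(d).\tag{13}$$

For tiles, the entrywise bound gives the sharper estimate $v(A)=(1+o(1))|A|$. We condition on such an $O$.

*Reduction to one variable.* Suppose the frame has $td$ elements, of which $xd$ are fixed by $\tau$. Split its weight, up to $o(d)$, into $(x+\kappa x^2)d$ and $(t-x)d$. Split $a_0$ in the same proportions, which preserves the value in (3). Apply Cauchy-Schwarz to the second part together with the tiles. There are at most $(1-x)d$ tiles, so $\Psi/d\le G_\kappa(x)+o(1)$, where

$$G_\kappa(x)=\max_{0\le a\le\alpha}\Big[\sqrt{a(x+\kappa x^2)}+\sqrt{(1-x)(1-x+\alpha-a)}\Big].$$

Both endpoint values are asymptotically attained. Singleton tiles give $G_\kappa(0)=\sqrt{1+\alpha}$. The identity with a full frame gives $G_\kappa(1)=\sqrt{\alpha(1+\kappa)}$.

*The critical case $\kappa=1/\alpha$.* If $x\le\alpha$, Cauchy-Schwarz gives

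$$G_\kappa(x)^2\le(1+x^2/\alpha)(1+\alpha-x)=1+\alpha-x(1-x)(1-x/\alpha)\le1+\alpha.$$

If $x>\alpha$, the bracket defining $G_\kappa$ is increasing in $a$. So $G_\kappa(x)=\sqrt{x(x+\alpha)}+1-x$. This is increasing in $x$, and hence at most $\sqrt{1+\alpha}$. Thus $G_{1/\alpha}\le\sqrt{1+\alpha}$ on $[0,1]$.

*Away from the critical case.* For $x>0$ the optimal $a$ is positive, so $G_\kappa(x)$ is strictly increasing in $\kappa$. The value $G_\kappa(0)$ does not depend on $\kappa$. Hence $0$ is the unique maximizer when $\kappa<1/\alpha$.

For $x<1$, the ratio $G_\kappa(x)/\sqrt{1+\kappa}$ is strictly decreasing in $\kappa$. At $x=1$ it is constant. Hence $1$ is the unique maximizer when $\kappa>1/\alpha$.

Theorem 1 now gives the value of COOT. It also shows that the clean jigsaw over $\hat\tau$ has $x\to0$ if $\alpha\kappa<1$, and $x\to1$ if $\alpha\kappa>1$. Since this jigsaw is clean,

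$$V(\hat\tau)=\sum_qv_q+o(d)=(1+\kappa x^2)d+o(d).$$

Comparing with (13) for $A=[d]$ shows that $\hat\tau$ has $xd+o(d)$ fixed points in total. ∎
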